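\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\nm}[2]{\|#1\|_{#2}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\eps{\epsilon}
\def\na{\nabla}
\def\pa{\partial}
\def\lam{\lambda}
\def\Lam{\varLambda}
\def\Om{\Omega}
\def\md{\mathrm{d}}
\def\mi{\mathrm{i}}
\def\dx{\,\mathrm{d}x}
\def\dsx{\,\mathrm{d}\sigma(x)}
\def\VP{\mathrm{VP}}
\def\VNP{\mathrm{VNP}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[Inverse Inequalities for Deep Neural Networks]{Inverse Inequalities for Deep Neural Networks: Stability of the Deep Nitsche Method}
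\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the inverse trace inequality that Liao and Ming assumed in their analysis of the Deep Nitsche Method, together with the Bernstein inequality behind it, for $\tanh$ networks of arbitrary depth and connectivity. Fix any hidden weights and perturb the biases by noise of size $\eps$. With probability $1-\delta$, both inequalities hold for all output weights at once. The constants are polynomial in the width, the depth, the dimension and a Lipschitz bound for the hidden neurons, and polylogarithmic in $1/(\eps\delta)$. For a prescribed output layer, the width enters only through its logarithm. Without noise the inequalities remain true, but the best constant is at least exponential in the depth, and a polynomial bound for two hidden layers would imply $\VP\neq\VNP$. As a consequence, a polynomial penalty parameter makes the Deep Nitsche Method quasi-optimal on exponentially fine nets of hidden parameters, and stable along noisy training.
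\end{abstract}

\subjclass{41A17, 65N12, 65N30, 68T07, 68Q17}
\keywords{Deep Nitsche Method, inverse trace inequality, Bernstein inequality, deep neural network, smoothed analysis.}
\maketitle

\section{Introduction}
Neural networks are now widely used as trial functions for partial differential equations, and the Deep Ritz Method~\cite{EYu} is the prototype of the variational approach. Essential boundary conditions are usually imposed on a network in a weak form. The boundary penalty is the simplest device, but it is inconsistent; we refer to~\cite{MZ} for the resulting error. {\sc Liao and Ming}~\cite{LM} replaced it by the consistent formulation of {\sc Nitsche}~\cite{Nitsche}. The price of consistency is an indefinite energy. Their error estimate requires an \emph{inverse trace inequality}
\begin{equation}\label{eq:inverse}
\nm{\na v}{L^2(\pa\Om)}\le\gamma\nm{\na v}{L^2(\Om)}
\end{equation}
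for the trial functions, and a penalty parameter $\beta$ of order $\gamma^2$. They took~\eqref{eq:inverse} as a hypothesis. They noted that it would follow from a Bernstein inequality on a bounded domain, and left open whether such an inequality holds with a constant polynomial in the size of the network~\cite[\S 3]{LM}.

The inverse inequalities for networks that we know from the literature concern one hidden layer. {\sc Mhaskar}~\cite{Mhaskar} and {\sc Erd\'elyi}~\cite{Erdelyi} treated shifted Gaussians on the whole line. {\sc Hong, Siegel and Xu}~\cite{HSX} showed that a Bernstein inequality fails for ReLU networks even with bounded coefficients. {\sc Liu, Mao and Xu}~\cite{LMX} proved one for ReLU$^k$ networks with separated hidden parameters. The general difficulty is cancellation. The neurons may be arbitrarily close to linearly dependent, and a bound for the weights gives no lower bound for the norm on the right-hand side of~\eqref{eq:inverse}.

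For analytic functions, Bernstein inequalities are known to be tied to bounds on the number of complex zeros; see~\cite{RY}. The general tool for counting the zeros of a network is the theory of {\sc Khovanskii}~\cite{Khovanskii}, used in this context in~\cite{KM}, and its bounds are exponential. Typical behavior may be much better. {\sc Hanin and Rolnick}~\cite{HR} showed this for the linear regions of deep ReLU networks with random parameters, and {\sc Briquel and B\"urgisser}~\cite{BB} for the real zeros of random sums of products of sparse polynomials. These results bound an expectation for one random function, whereas~\eqref{eq:inverse} is needed for a whole trial set.

In this work, we prove~\eqref{eq:inverse} and the Bernstein inequality for all feed-forward $\tanh$ networks, including the residual networks used in~\cite{LM}. The main result is Theorem~\ref{thm:main}. It gives polynomial constants for arbitrary hidden weights and all output weights, once a set of biases of exponentially small measure is removed. No separation or non-degeneracy of the weights is assumed. The point of the proof is that the Wronskians of the neurons along a line are polynomials of low degree in the values of the neurons. We compare each of these polynomials only with itself, so it does not matter how small it is.

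We then show that the exceptional set is not an artifact. The inequalities hold on it too, but the constant is at least exponential in the depth. Already for two hidden layers, a bound polynomial in the width would prove Valiant's conjecture $\VP\ne\VNP$.

The paper is organized as follows. In \S~\ref{sec:form}, we recall Nitsche's formulation and reduce the inverse inequalities to a property of Taylor coefficients. Perturbed biases are treated in \S~\ref{sec:random} and arbitrary biases in \S~\ref{sec:worst}. The error estimates are derived in \S~\ref{sec:dnm}, and the last section contains some remarks.

\section{Nitsche's Formulation and the Trial Functions}\label{sec:form}
Let $\Om=(0,1)^d$, and let $u\in H^2(\Om)$ solve the mixed boundary value problem
\[
-\na\cdot(A\na u)=f\ \text{ in }\Om,\qquad u=g_D\ \text{ on }\Gamma_D,\qquad \pa_\nu u=g_N\ \text{ on }\Gamma_N.
\]
Here $A$ is symmetric and Lipschitz continuous with eigenvalues in $[\lam,\Lam]$, $\lam>0$, and $\pa_\nu$ is the conormal derivative. Define
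\begin{align*}
a(v,w)&=\int_\Om A\na v\cdot\na w\dx+\int_{\Gamma_D}(\beta vw-v\pa_\nu w-w\pa_\nu v)\dsx,\\
I[v]&=\frac12a(v,v)-\int_\Om fv\dx-\int_{\Gamma_N}g_Nv\dsx-\int_{\Gamma_D}g_D(\beta v-\pa_\nu v)\dsx,\\
\tn{v}^2&=\nm{\na v}{L^2(\Om)}^2+\beta\nm{v}{L^2(\Gamma_D)}^2+\beta^{-1}\nm{\na v}{L^2(\Gamma_D)}^2.
\end{align*}
The Deep Nitsche Method minimizes $I$ over a set of networks. The constants $C,c>0$ below are absolute unless otherwise stated. In Lemma~\ref{lema:cea} and in \S~\ref{sec:dnm}, they may depend on $\lam$ and $\Lam$.

\begin{lemma}\label{lema:cea}
Let $v,v^\ast\in H^2(\Om)$. If $v-v^\ast$ satisfies~\eqref{eq:inverse} and $\beta\ge8\Lam^2\gamma^2/\lam$, then
\[
\tn{u-v}\le C\bigl(\tn{u-v^\ast}+(I[v]-I[v^\ast])_+^{1/2}\bigr).
\]
\end{lemma}

This is essentially the error estimate of~\cite{LM}. We stress that it uses~\eqref{eq:inverse} for the \emph{difference} of two networks.

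\begin{proof}
Let $w=v-v^\ast$. By~\eqref{eq:inverse} and Young's inequality,
\[
a(w,w)\ge\frac\lam2\nm{\na w}{L^2(\Om)}^2+\frac\beta2\nm{w}{L^2(\Gamma_D)}^2\ge c\tn{w}^2.
\]
Green's formula gives $I[v]=\frac12a(v,v)-a(u,v)$, and hence
\[
\tfrac12a(w,w)=I[v]-I[v^\ast]+a(u-v^\ast,w)\le I[v]-I[v^\ast]+C\tn{u-v^\ast}\,\tn{w}.
\]
The assertion follows from these two inequalities and the triangle inequality.
\end{proof}

A \emph{network} with $N$ neurons is a function $v=a_0+\sum_{j=1}^Na_jy_j$, where
\begin{equation}\label{eq:net}
y_j(x)=\tanh z_j(x),\qquad z_j(x)=w_j\cdot x+\sum_{i<j}W_{ji}y_i(x)+b_j.
\end{equation}
We call $w_j$ and $W_{ji}$ the hidden weights, $b_j$ the biases and $a_j$ the output weights. The depth $L\le N$ is a bound for the number of neurons on a directed path with nonzero weights. Skip connections are allowed. In particular, the ResNet of~\cite{LM}, which has an input layer and $l$ blocks
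\[
s\mapsto s+\tanh\bigl(W''\tanh(W's+b')+b''\bigr),\qquad s\in\R^m,
\]
is of this form with $L=2l+1$ and $N=mL$.

Two numbers measure the hidden weights. For $s\in\C^N$, define vectors in $\C^d$ by $J_j(s)=w_j+\sum_{i<j}W_{ji}s_iJ_i(s)$, so that $\na z_j=J_j(s)$ for $s_i=1-y_i^2$. Let $B,S\ge1$ satisfy
\[
\abs{J_j(s)}_1\le B\quad\text{for all $j$ and }\abs{s}_\infty\le1,\qquad 1+\sum_j\abs{W_{ji}}\le S\quad\text{for all }i.
\]
Thus $B$ is an a priori Lipschitz bound for the hidden neurons. For a fully connected network, one may take the larger of $1$ and $\sqrt d$ times the largest partial product of the spectral norms of the layers. Neither $B$ nor $S$ involves the biases or the output weights. Throughout, we put
\[
r=1/(12\sqrt L\,B).
\]

\begin{lemma}\label{lema:radius}
For any biases and any $x_0\in\R^d$, each $z_j$ is holomorphic near the polydisc $\abs{x-x_0}_\infty\le r$ in $\C^d$, and $\abs{z_j(x)-z_j(x_0)}\le1/(4\sqrt L)$ there.
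\end{lemma}

\begin{proof}
Assume this for all $i<j$. Then $z_j$ is holomorphic, and
\[
\abs{1-y_i^2}\le\cos^{-2}(\im z_i)\le1+1/L\qquad\text{for }i<j.
\]
Since $J_j$ is a polynomial of degree less than $L$, the maximum principle gives $\abs{\na z_j}_1\le(1+1/L)^LB\le3B$. It remains to integrate along a segment.
\end{proof}

We shall work with the functions $\phi=P(y)$, where $P\in\R[Y_1,\dots,Y_N]$. They are closed under differentiation. Indeed, for $\xi\in\R^d$, let $D_\xi$ be the derivation of $\R[Y]$ defined by $D_\xi Y_j=(1-Y_j^2)\,\xi\cdot J_j(1-Y_1^2,\dots,1-Y_N^2)$. Then
\begin{equation}\label{eq:deriv}
\xi\cdot\na\bigl(P(y)\bigr)=(D_\xi P)(y),\qquad \deg D_\xi P\le\deg P+2L-1.
\end{equation}
It is important that $D_\xi$ depends neither on $x$ nor on the biases.

Our aim is the Bernstein inequality
\begin{equation}\label{eq:bern}
\nm{\pa_i\phi}{L^2(\Om)}\le\mu\nm{\phi}{L^2(\Om)},\qquad i=1,\dots,d,
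\end{equation}
with some $\mu\ge1$. Integrating $\sum_i\pa_i((2x_i-1)\phi^2)$ over $\Om$, we see that it implies
\begin{equation}\label{eq:trace}
\nm{\phi}{L^2(\pa\Om)}^2\le4d\mu\nm{\phi}{L^2(\Om)}^2.
\end{equation}

Let $h$ be the largest number not exceeding $r/(6400d)$ for which $1/(2h)$ is an integer, and divide $\Om$ into cubes of side $2h$. At the center $x_0$ of a cube, write $\phi(x_0+\xi)=\sum_k\phi_k(\xi)$ with $\phi_k$ homogeneous of degree $k$. For $n,K\ge1$, we say that $\xi\in[-r,r]^d$ is \emph{$(n,K)$-regular} for $\phi$ at $x_0$ if
\begin{equation}\label{eq:regular}
\abs{\phi_k(\xi)}\le8^ke^K\max_{j\le n}\abs{\phi_j(\xi)}\qquad\text{for all }k\ge0.
\end{equation}

\begin{lemma}\label{lema:cube}
Let $\phi=P(y)$. If at every center the $(n,K)$-regular vectors fill at least half of $[-r,r]^d$, then~\eqref{eq:bern} holds with
\[
\mu=Cd\,r^{-1}\bigl(K+n\log(2d)+d\bigr)^2.
\]
\end{lemma}

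The proof shows that, on each cube, $\phi$ is a polynomial up to a small \emph{relative} error. We use the Remez inequality of~\cite{BG}: if $E$ is a measurable subset of a convex body $Q\subset\R^d$ and $p$ is a polynomial of degree $k$, then
\begin{equation}\label{eq:remez}
\sup_Q\abs p\le(4d\abs Q/\abs E)^k\sup_E\abs p.
\end{equation}

\begin{proof}
Fix a cube and rescale it to $[-1,1]^d$. Denote by $\nm{\cdot}{\infty}$ the maximum norm and by $\nm{\cdot}{2}$ the root mean square on this cube. Put
\[
\theta=h/r,\qquad \omega=\max_{j\le n}\nm{\phi_j}{\infty},\qquad M=\lceil K+n\log(1/\theta)\rceil+d.
\]
By~\eqref{eq:regular}, \eqref{eq:remez} and homogeneity,
\[
\nm{\phi_k}{\infty}\le(64d\theta)^ke^K\theta^{-n}\omega\le100^{-k}e^M\omega.
\]
Let $T=\sum_{k\le M}\phi_k$ and $R=\phi-T$. Markov's inequality yields
\begin{equation}\label{eq:tail}
\nm{R}{\infty}+\nm{\pa_iR}{\infty}\le\sum_{k>M}(1+k^2)\nm{\phi_k}{\infty}\le\tfrac12(e/50)^M\omega.
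\end{equation}

A polynomial of degree $M$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^M$ on the unit disc. Applying this and Cauchy's estimate on each line through the center, and noting that $n\le M$, we obtain $\omega\le3^M\nm{T}{\infty}$. The expansion in Legendre polynomials gives
\[
\nm{T}{\infty}^2\le\sum_{\abs\alpha\le M}\prod_i(2\alpha_i+1)\,\nm{T}{2}^2\le3^M2^{M+d}\nm{T}{2}^2\le16^M\nm{T}{2}^2.
\]
Thus $\omega\le12^M\nm{T}{2}$, and~\eqref{eq:tail} is at most $\frac12\nm{T}{2}$. In particular, $\nm{T}{2}\le2\nm{\phi}{2}$. The inequality $\nm{\pa_iT}{2}\le CM^2\nm{T}{2}$ holds in one variable~\cite{CQ}, hence in $d$ variables with the same constant. Therefore $\nm{\pa_i\phi}{2}\le CM^2\nm{\phi}{2}$. We scale back, sum over the cubes and use $h\ge r/(12800d)$.
\end{proof}

The choice of a cube serves to make the dependence on $d$ explicit. For a bounded Lipschitz domain, take cubes $Q$ of side $2h$ centered at the points of a maximal $h/2$-separated subset of $\overline\Om$. Then $\abs{Q\cap\Om}\ge c\abs Q$. By~\eqref{eq:remez}, the proof works with the root mean square over $Q\cap\Om$, after $12$ and $6400$ have been replaced by constants depending on $\Om$. In the last step, we apply the one-dimensional inequality along $d$ independent directions of an interior cone, which bounds $\na T$ on $\frac12Q\cap\Om$. The multiplicative trace inequality replaces~\eqref{eq:trace}. Hence the upper bounds below also hold on Lipschitz domains, with constants depending on the domain.

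\section{Inverse Inequalities for Perturbed Biases}\label{sec:random}
Let $0<\eps,\delta\le1$. We call the biases \emph{$\eps$-random} if they are independent and have densities of total variation at most $1/\eps$. For example, we may start from arbitrary biases and add uniform noise on $[-\eps,\eps]$, or Gaussian noise with standard deviation $\eps$.

\begin{theorem}\label{thm:main}
Fix the hidden weights, and fix a linear space $V\subset\R[Y]$ of dimension at most $n$ whose elements have degree at most $q$, where $n,q\ge1$. If the biases are $\eps$-random, then with probability at least $1-\delta$, every $\phi=P(y)$ with $P\in V$ satisfies~\eqref{eq:bern} with
\[
\mu=Cd^3\sqrt L\,B\,n^4(q+nL)^2\log^2\frac{2dnqNBS}{\eps\delta}.
\]
\end{theorem}

Before the proof, we state the inequalities asked for in~\cite{LM}.

\begin{corollary}\label{coro:main}
Fix the hidden weights and let the biases be $\eps$-random.
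\begin{enumerate}
\item Let the output weights range over a fixed linear space of dimension $n$. With probability at least $1-\delta$, all the resulting networks $v$ satisfy~\eqref{eq:inverse} and $\nm{\na^2v}{L^2(\Om)}\le\gamma^2\nm{\na v}{L^2(\Om)}$, where
\begin{equation}\label{eq:gamma}
\gamma^2=Cd^4n^6L^{5/2}B\log^2\frac{2dNBS}{\eps\delta}.
\end{equation}
\item Fix the output weights. With probability at least $1-\delta$, inequality~\eqref{eq:inverse} holds on the span of the derivatives of $v$ with respect to all its parameters, with $\gamma^2=(2dN)^CB\log^2(2BS/(\eps\delta))$.
\end{enumerate}
\end{corollary}

The case $n=N+1$ covers all output weights. For a prescribed output layer we have $n=1$, and the number of neurons appears only under the logarithm. The factor $B$ cannot be improved, as $v=\tanh(Bx_1+b)$ with $\abs b\le1$ shows. Part~(2) says that, for a polynomial $\beta$, Nitsche's form is coercive on the tangent space of the trial manifold. This is the form that is inverted in a Gauss--Newton step.

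\begin{proof}
For~(1), by~\eqref{eq:deriv}, the functions $\pa_iv$ come from a space of polynomials of dimension at most $n$ and degree at most $2L$. We apply Theorem~\ref{thm:main} for each $i$, with $\delta/d$ in place of $\delta$, and use~\eqref{eq:trace}.

For~(2), the chain rule gives $\pa v/\pa b_j=P_j(y)$, where $\deg P_j\le2L$ and $P_j$ does not depend on the biases. The other derivatives are $y_iP_j(y)$, $x_iP_j(y)$, $y_j$ and $1$. Hence the components of the gradients in question lie in $V+x_1V+\dots+x_dV$, for a fixed $V$ of dimension at most $CdN^2$ and degree at most $4L$.

Add $d$ neurons $\tilde y_i=\tanh(x_i/k+\tilde b_i)$ with independent $\eps$-random biases, and apply Theorem~\ref{thm:main} to $V+\sum_i\tilde Y_iV$. The constant does not depend on $k$. Thus, with probability at least $1-\delta$, the conclusion holds for infinitely many $k$. It passes to the limit, because $k(\tilde y_i-\tanh\tilde b_i)\cosh^2\tilde b_i\to x_i$ in $C^1(\overline\Om)$.
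\end{proof}

The proof of Theorem~\ref{thm:main} rests on two lemmas. The first says that a polynomial in the neurons is rarely much smaller at a given point than nearby.

\begin{lemma}\label{lema:anti}
Let the biases be $\eps$-random, let $x_0\in\R^d$ and $z=(z_j(x_0))_j$, and let $P\ne0$ be a fixed polynomial of degree at most $q$, $q\ge1$. With probability at least $1-\delta$, we have $P(\tanh z)\neq0$ and
\[
\abs{P(\tanh\zeta)}\le\Bigl(\frac{2qNS}{\eps\delta}\Bigr)^{Cq}\abs{P(\tanh z)}\qquad\text{for all }\zeta\in\C^N\text{ with }\abs{\zeta-z}_\infty\le\frac14.
\]
\end{lemma}

The idea of comparing a polynomial with its gradient, rather than with its norm, is taken from the work of {\sc Kane}~\cite{Kane} on polynomials of Gaussian variables. Here the variables are dependent, and they may be exponentially close to $\pm1$.

\begin{proof}
\emph{Step 1.} We claim that if a Borel set $E\subset\R^N$ meets every line parallel to the $i$-th axis in measure at most $\ell$, then
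\begin{equation}\label{eq:fiber}
\mathbb P(z\in E)\le\ell S/\eps.
\end{equation}
By mollification, we may assume that the densities $\varrho_j$ of the biases are smooth. The map $b\mapsto z$ has the inverse
\[
b_j(z)=z_j-w_j\cdot x_0-\sum_{k<j}W_{jk}\tanh z_k,
\]
which is triangular with Jacobian $1$. So $z$ has the density $\varrho(z)=\prod_j\varrho_j(b_j(z))$. Differentiating, and changing variables back to $b$, we obtain
\[
\int\abs{\pa_i\varrho}\,\md z\le\nm{\varrho_i'}{L^1}+\sum_j\abs{W_{ji}}\,\nm{\varrho_j'}{L^1}\le S/\eps.
\]
On almost every line parallel to the $i$-th axis, $\sup\varrho\le\int\abs{\pa_i\varrho}\,\md z_i$. This proves~\eqref{eq:fiber}.

\emph{Step 2.} Let $\Psi(t)=g(\tanh t)$, where $g$ is a polynomial of degree at most $k$ with values in a Euclidean space. We claim that, for $H\ge8k$,
\begin{equation}\label{eq:length}
\abs{\{t\in\R:\abs{\Psi'(t)}>H\abs{\Psi(t)}\}}\le6k^2/H.
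\end{equation}
Let first $g$ be scalar, and put $\theta=k/H$. If $t$ is in this set, then the partial fraction expansion of $g'/g$ gives a root of $g$ within distance $\theta\cosh^{-2}t$ of $\tanh t$. If $t<t'$ belong to the same root, then
\begin{align*}
\sinh(t'-t)&=(\tanh t'-\tanh t)\cosh t\cosh t'\\
&\le\theta\Bigl(\frac{\cosh t'}{\cosh t}+\frac{\cosh t}{\cosh t'}\Bigr)\le2\theta\cosh(t'-t).
\end{align*}
Since $\theta\le1/8$, this forces $t'-t\le3\theta$. The set therefore has measure at most $3k^2/H$.

In the vector case, the vectors $\Psi'(t)\pm H\Psi(t)$ form an acute angle at each $t$ in the set. Hence a standard Gaussian vector $\omega$ satisfies $\abs{\omega\cdot\Psi'(t)}>H\abs{\omega\cdot\Psi(t)}$ with probability at least $1/2$. Fubini's theorem and the scalar case give~\eqref{eq:length}.

\emph{Step 3.} Put $y=\tanh z$. For $0\le k\le q$, let $T_k(z)$ be the vector with the $N^k$ entries
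\[
(1-y_{j_1}^2)\cdots(1-y_{j_k}^2)\,(\pa_{j_1}\cdots\pa_{j_k}P)(y).
\]
These are polynomials of degree at most $2q$ in $y$. Let $H=24q^3NS/(\eps\delta)$. By~\eqref{eq:fiber} and~\eqref{eq:length}, with probability at least $1-\delta$,
\[
\abs{\pa_{z_i}T_k(z)}\le H\abs{T_k(z)}\qquad\text{for all }i\le N\text{ and }k<q.
\]
The entry $(j_1,\dots,j_k,i)$ of $T_{k+1}$ is obtained by applying $\pa_{z_i}+2k_iy_i$ to the entry $(j_1,\dots,j_k)$ of $T_k$, where $k_i\le q$ counts the occurrences of $i$ among $j_1,\dots,j_k$. So, on this event,
\[
\abs{T_{k+1}}\le\sqrt N(H+2q)\abs{T_k}\le2\sqrt NH\abs{T_k}.
\]
If $\abs{\zeta_j-z_j}\le1/4$, then $\tau=\tanh(\zeta_j-z_j)$ satisfies $\abs\tau\le1/2$, and
\[
\abs{\tanh\zeta_j-y_j}=(1-y_j^2)\frac{\abs\tau}{\abs{1+y_j\tau}}\le1-y_j^2.
\]
Taylor's formula now yields
\[
\abs{P(\tanh\zeta)}\le\sum_{k\le q}\frac{N^{k/2}\abs{T_k}}{k!}\le e(2NH)^q\abs{P(y)}.
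\]
Finally, $P(y)\ne0$, since otherwise $P$ would vanish on an open set.
\end{proof}

The second lemma passes from finitely many Wronskians to a whole linear space.

\begin{lemma}\label{lema:wronski}
Let $\psi_1,\dots,\psi_\ell,\psi$ be holomorphic near the closed unit disc, and suppose that $\Wr(\psi_1,\dots,\psi_\ell,\psi)\equiv0$. Let $\kappa\ge1$, and suppose that the Wronskians $\Delta_j=\Wr(\psi_1,\dots,\psi_j)$ satisfy
\[
0<\max_{\abs t\le1}\abs{\Delta_j(t)}\le e^\kappa\abs{\Delta_j(0)},\qquad j=1,\dots,\ell.
\]
Then
\[
\max_{\abs t\le1/8}\abs{\psi(t)}\le e^{C\ell(\kappa+\log\ell)}\,\omega,\qquad\text{where }\omega=\max_{j<\ell}\abs{\psi^{(j)}(0)}/j!.
\]
\end{lemma}

We use the Frobenius factorization of a linear differential operator, which is a classical way to count zeros; see~\cite{VvdP,NY}.

\begin{proof}
Put $\Delta_0=1$, $g_0=\psi$, and
\[
g_j=\Wr(\psi_1,\dots,\psi_j,\psi)/\Delta_j,\qquad \alpha_j=\Delta_j'/\Delta_j-\Delta_{j-1}'/\Delta_{j-1}.
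\]
Jacobi's identity $\Wr(\Delta_j,\Delta_{j-1}g_{j-1})=\Delta_{j-1}\Delta_jg_j$ gives
\begin{equation}\label{eq:system}
g_{j-1}'=\alpha_jg_{j-1}+g_j\quad(1\le j\le\ell),\qquad g_\ell=0.
\end{equation}
Let $\omega_0=\max_{j<\ell}\abs{g_j(0)}$. If $\omega_0=0$, then $\psi\equiv0$. Otherwise, on each ray that contains no zero of any $\Delta_j$, Gronwall's inequality yields
\begin{equation}\label{eq:gronwall}
\log^+\frac{\abs{\psi(e^{\mi\vartheta}/4)}}{\omega_0}\le\int_0^{1/4}\Bigl(1+2\sum_{j=1}^\ell\Bigl|\frac{\Delta_j'}{\Delta_j}(se^{\mi\vartheta})\Bigr|\Bigr)\md s.
\end{equation}
Landau's lemma~\cite[\S 3.9, Lemma $\alpha$]{Titchmarsh} states that, under our hypothesis,
\[
\Bigl|\frac{\Delta_j'}{\Delta_j}(t)-\sum_\zeta\frac1{t-\zeta}\Bigr|\le C\kappa\qquad\text{for }\abs t\le1/4,
\]
where $\zeta$ runs over the zeros of $\Delta_j$ with $\abs\zeta\le1/2$. For each such zero,
\[
\int_0^{2\pi}\!\!\int_0^{1/4}\frac{\md s\,\md\vartheta}{\abs{se^{\mi\vartheta}-\zeta}}\le C\log\frac1{\abs\zeta},
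\]
and Jensen's formula gives $\sum_\zeta\log(1/\abs\zeta)\le\kappa$. Hence the mean of~\eqref{eq:gronwall} over $\vartheta$ is at most $C\ell\kappa$. Since $\log^+(\abs\psi/\omega_0)$ is subharmonic, we conclude that $\abs\psi\le e^{C\ell\kappa}\omega_0$ for $\abs t\le1/8$.

It remains to bound $\omega_0$. Let $t_0=e^{-\kappa}/4$. For $\abs t\le t_0$, the Schwarz lemma and Cauchy's estimate give $\abs{\Delta_j(t)}\ge\abs{\Delta_j(0)}/2$ and $\abs{\alpha_j(t)}\le2/t_0$. By~\eqref{eq:system}, $g_j=(\pa_t-\alpha_j)\cdots(\pa_t-\alpha_1)\psi$. To compute $g_j(0)$ for $j<\ell$, we may replace $\psi$ by its Taylor polynomial of degree $\ell-1$, which is bounded by $2\omega$ for $\abs t\le t_0$. Applying Cauchy's estimate on discs whose radii decrease by $t_0/\ell$, we obtain $\omega_0\le2\omega((\ell+2)/t_0)^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $V\ne\{0\}$. Fix a center $x_0$ and a vector $\xi\in[-r,r]^d$. For polynomials $P_1,\dots,P_j$, put
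\[
\mc W(P_1,\dots,P_j)=\det\bigl(D_\xi^{i-1}P_k\bigr)_{i,k\le j}\in\R[Y].
\]
Choose $P_1,\dots,P_\ell\in V$, with $\ell$ maximal, such that none of the polynomials $\mc W_j=\mc W(P_1,\dots,P_j)$ is zero. Then $1\le\ell\le n$, and
\begin{equation}\label{eq:maximal}
\mc W(P_1,\dots,P_\ell,P)=0\qquad\text{for all }P\in V.
\end{equation}
This choice does not involve the biases. By~\eqref{eq:deriv}, $\deg\mc W_j\le n(q+nL)$.

We apply Lemma~\ref{lema:anti} to each $\mc W_j$ with failure probability $\delta'=\delta(2h)^d/(2n)$. By~\eqref{eq:deriv}, the Wronskians of the functions $\psi_j(t)=P_j(y(x_0+t\xi))$ are $\Delta_j(t)=\mc W_j(y(x_0+t\xi))$. In view of Lemma~\ref{lema:radius}, with probability at least $1-n\delta'$ they satisfy the hypothesis of Lemma~\ref{lema:wronski} with
\[
\kappa=Cdn(q+nL)\log\frac{2dnqNBS}{\eps\delta}.
\]
By~\eqref{eq:maximal}, that lemma applies to $\psi(t)=P(y(x_0+t\xi))$ for every $P\in V$. Cauchy's estimate then shows that $\xi$ is $(n,K)$-regular at $x_0$ for all $P\in V$ at once, with $K=Cn\kappa$.

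The set of pairs $(b,\xi)$ with this last property is closed, hence measurable. By Fubini's theorem and Markov's inequality, with probability at least $1-2n\delta'$ the property holds for at least half of $[-r,r]^d$. There are $(2h)^{-d}$ centers, so with probability at least $1-\delta$ this is true at all of them. Lemma~\ref{lema:cube} completes the proof.
\end{proof}

\section{Inverse Inequalities for Arbitrary Biases}\label{sec:worst}
\subsection{An upper bound}
The exceptional biases change the size of the constant, but the inequalities remain valid.

\begin{theorem}\label{thm:worst}
For all biases and every polynomial $P$ of degree at most $q$, $q\ge1$, the function $\phi=P(y)$ satisfies~\eqref{eq:bern} with $\mu=B(2^Nq)^{CN}$. In particular, every network satisfies~\eqref{eq:inverse} with $\gamma^2=dB\,2^{CN^2}$.
\end{theorem}

We recall Khovanskii's theorem in one variable; see~\cite{Khovanskii} or~\cite[Theorem 3.1]{GV}. Let $\chi_1,\dots,\chi_k$ be analytic on $\R$, and let each $\chi_j'(s)$ be a polynomial of degree at most $q_1$ in $s,\chi_1,\dots,\chi_j$. Then a polynomial of degree $q_2$ in $s,\chi_1,\dots,\chi_k$ has at most $2^{k(k-1)/2}q_2(q_1+q_2)^k$ simple real zeros. We combine this with an argument that goes back to {\sc Robertson}~\cite{Robertson}.

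\begin{proof}
Fix $x_0$ and $\xi\in[-r,r]^d$, and let $\psi(t)=\phi(x_0+t\xi)=\sum_k\phi_k(\xi)t^k$. Parametrize the unit circle by $t=(1+\mi s)/(1-\mi s)$. Consider the function $1/(1+s^2)$, followed for $j=1,\dots,N$ by
\[
p_j=\tanh\re z_j,\qquad \tilde p_j=\tan\im z_j,\qquad \hat p_j=1/(1+p_j^2\tilde p_j^2),
\]
where $z_j=z_j(x_0+t\xi)$. They are analytic in $s$ by Lemma~\ref{lema:radius}. Moreover,
\[
y_j=(p_j+\mi\tilde p_j)(1-\mi p_j\tilde p_j)\hat p_j,\qquad
\frac{\md z_j}{\md s}=\frac{2\mi(1+\mi s)^2}{(1+s^2)^2}\,\xi\cdot J_j(1-y^2).
\]
Since $J_j$ involves only the earlier neurons, Khovanskii's theorem applies to $\re\psi-c$, for any real $c$, with $k=3N+1$, $q_1=11L$ and $q_2=4q$. Taking for $c$ a small regular value, we find that $\re\psi$ changes sign $2p\le(2^Nq)^{CN}$ times on the unit circle.

Let $Q$ be the monic polynomial of degree $2p$ that vanishes at the sign changes. For a suitable constant $\vartheta$ of modulus one, $T(t)=\vartheta t^{-p}Q(t)$ is real on the circle, and $\re(T\psi)\ge0$ there. Write $T\psi=\sum_{k\ge-p}c_kt^k$ and $\omega=\max_{j\le p}\abs{\phi_j(\xi)}$. For $k\le0$, we have $\abs{c_k}\le4^p\omega$. The Fourier coefficients of a nonnegative function are bounded by its mean, so $\abs{c_k+\overline{c_{-k}}}\le2\abs{c_0}$. Thus $\abs{c_k}\le3\cdot4^p\omega$ for all $k$. For $\abs t\le1/2$ we have $\abs{Q(t)}\ge4^{-p}$, and therefore
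\[
\abs{\psi(t)}\le6\cdot16^p\omega.
\]
Hence every $\xi$ is $(n,K)$-regular with $n,K\le(2^Nq)^{CN}$.

The restriction of~\eqref{eq:net} to a line parallel to an axis is of the same form, with $d=1$ and the same $B$. Lemma~\ref{lema:cube} on these lines proves the first assertion. The second follows from~\eqref{eq:trace} with $\phi=\pa_iv$ and $q=2L$.
\end{proof}

\subsection{Exponential growth with the depth}
Let $\mc F(m,L)$ be the set of fully connected networks with $L$ hidden layers of width $m$, and let $\mc R(m,l)$ be the set of ResNets with $l$ blocks of width $m$. In both sets, we require that $B=1$ and that the hidden weights lie in $[-1,1]$. The biases and the output weights are free. For a set $\mc H$, let $\gamma(\mc H)$ be the best constant in~\eqref{eq:inverse}.

\begin{theorem}\label{thm:lower}
For $m\ge2$ and $l,L\ge1$,
\[
\gamma(\mc F(m,L))\ge\frac{m^L}{\sqrt{1+L\log m}},\qquad\gamma(\mc R(m,l))\ge3^{l/2}.
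\]
If $A$ is the identity and $\Gamma_D$ contains the face $x_1=1$, then $I$ is unbounded below on $\mc F(m,L)$ for $\beta<m^L/d$, and on $\mc R(m,l)$ for $\beta<3^l/d$.
\end{theorem}

So the exponential growth is not caused by large weights.

\begin{proof}
All the functions below depend on $x=x_1$ only. Choose $b$ such that $\tanh^{(k)}(b)\ne0$ for all $k$. For $\phi\in C^1[0,1]$, as $\eta\to0$,
\begin{equation}\label{eq:fd}
\eta^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\tanh(b+j\eta\phi)\longrightarrow\tanh^{(k)}(b)\,\phi^k\qquad\text{in }C^1[0,1].
\end{equation}
Hence any polynomial of degree $m$ in a network $\phi$ is a limit of networks with one more layer of $m$ neurons, and the new hidden weights tend to zero. By induction, the $C^1$-closure of $\mc F(m,L)$ contains every composition of $L$ polynomials of degree $m$. In particular, it contains $x^M$ and the Chebyshev polynomial $T_M$, with $M=m^L$. The first bound follows from
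\[
T_M'(1)=M^2,\qquad\int_0^1T_M'(x)^2\dx=M^2\sum_{k=1}^M\frac1{2k-1}\le M^2(1+\log M).
\]

In a ResNet, use one channel, with the input layer $\tanh(\eta x)$ and the blocks
\[
s\mapsto s+\tanh(-\tanh s)=\tfrac23s^3+O(s^5).
\]
For small $\eta$ we have $B=1$. As $\eta\to0$, a multiple of the output tends in $C^1$ to $x^M$ with $M=3^l$. This gives $\gamma^2\ge2M-1$.

Finally, for $v=x_1^M$,
\[
a(v,v)\le\frac{M^2}{2M-1}-2M+\beta\Bigl(1+\frac{2d-2}{2M+1}\Bigr)\le d\beta-M.
\]
If $\beta<M/d$, then some network $v$ has $a(v,v)<0$, and $I[tv]\to-\infty$ as $t\to\infty$.
\end{proof}

\subsection{Two hidden layers}
Theorem~\ref{thm:lower} leaves room for a bound that is polynomial in the width at each fixed depth. Such a bound would settle the central problem of algebraic complexity.

We recall the definitions from~\cite{Burgisser}, over the field $\C$. A sequence of polynomials $P_k$ is in $\VP$ if the number of variables, the degree and the arithmetic circuit size of $P_k$ are all $k^{O(1)}$. It is in $\VNP$ if it is obtained from a sequence in $\VP$ by summing some of the variables over $\{0,1\}$. Valiant's conjecture is that the two classes differ.

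\begin{theorem}\label{thm:barrier}
Let $d=1$. If $\VP=\VNP$, then there is $c>0$ such that
\[
\gamma(\mc F(m,2))\ge m^{c\log m/(\log\log m)^2}\qquad\text{for all large }m.
\]
Consequently, any bound for $\gamma(\mc F(m,2))$ that is polynomial in $m$ implies $\VP\ne\VNP$.
\end{theorem}

The scheme of the proof is that of {\sc Koiran}~\cite{Koiran} and {\sc Hrube\v s}~\cite{Hrubes}, who derived circuit lower bounds from conjectured bounds for the roots of sums of products of sparse polynomials. Koiran's conjecture has recently been disproved~\cite{tau}. We do not know whether that leads to an unconditional bound here. The additional ingredient below is a superoscillating exponential sum that belongs to $\VNP$.

We use the depth reduction theorem of {\sc Tavenas}~\cite{Tavenas} in the following form. A real polynomial of degree $k$ in $2k$ variables that has a real circuit of size $k^{O(1)}$ is a sum of $2^{O(\sqrt k\log k)}$ products, each of $O(\sqrt k)$ real polynomials of degree $O(\sqrt k)$.

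\begin{proof}
Let $k$ be large, and put $H=2^{k/2}$ and $\eta=2^{2-k}$. For $\sigma\in\{\pm1\}^k$, the numbers $t(\sigma)=\sum_{i=1}^k2^{1-i}\sigma_i$ enumerate $\eta(\mathbb Z+\frac12)\cap(-2,2)$. Define
\begin{gather*}
\Phi(t_1,t_2)=-H(t_1^2+t_2^2)^2+H(t_1+\mi t_2),\\
F(x)=\eta^2\sum_{\sigma,\sigma'}e^{\Phi(t(\sigma),t(\sigma'))+xt(\sigma)/k},\qquad
G(x)=\int_{\R^2}e^{\Phi(t)+xt_1/k}\,\md t.
\end{gather*}
By the symmetry $t_2\mapsto-t_2$, both functions are real for real $x$.

\emph{Step 1.} We show that $\abs{F-G}\le1$ for complex $\abs x\le2$. For $\abs t\ge2$, the integrand is at most $e^{-H\abs t^4/2}$ in modulus. So extending the sum to all of $\eta(\mathbb Z+\frac12)^2$ changes it by $o(1)$. By Poisson summation, the extended sum differs from $G$ by a signed sum of the values of the Fourier transform of the integrand at $2\pi\nu/\eta$, $\nu\in\mathbb Z^2\setminus\{0\}$. We shift the contour by $-\mi\omega$, where $\omega=\nu/\abs\nu$. Since
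\[
\re\bigl[((t-\mi\omega)\cdot(t-\mi\omega))^2\bigr]=(\abs t^2-1)^2-4(t\cdot\omega)^2\ge\abs t^4-6\abs t^2,
\]
each value is at most $e^{CH-2\pi\abs\nu/\eta}$ in modulus. Their sum is $o(1)$, because $H\eta\to0$. By Cauchy's estimate, we obtain $\abs{F'-G'}\le1$ on $[0,1]$.

\emph{Step 2.} The linear part of the exponent is $p\cdot t$ with $p=(H+x/k,\mi H)$. The mean of $e^{p\cdot t}$ over the circle $\abs t=\rho$ is $\sum_j(\rho^2p\cdot p/4)^j/(j!)^2$. Hence $G=\sum_{j\ge0}G_j$, where
\[
G_j(x)=\frac\pi2\,\frac{\Gamma((j+1)/2)}{4^j(j!)^2H^{(j+1)/2}}\Bigl(\frac{2Hx}k+\frac{x^2}{k^2}\Bigr)^j.
\]
We have $G_{j+1}(1)/G_j(1)\ge\sqrt H/(4k(j+1)^2)$. Thus $G_j(1)$ is nondecreasing for $j\le j_0=\lfloor(\sqrt H/(4k))^{1/2}\rfloor$, and
\[
G'(1)\ge\sum_jjG_j(1)\ge\frac{j_0}2G(1),\qquad G(1)\ge G_2(1)\ge1.
\]
Since $G$ has nonnegative Taylor coefficients,
\[
\nm{G'}{L^2(0,1)}^2\le G'(1)G(1)\le2G'(1)^2/j_0.
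\]
Together with Step 1, this gives
\begin{equation}\label{eq:super}
\abs{F'(1)}/\nm{F'}{L^2(0,1)}\ge c\sqrt{j_0}\ge2^{k/20}.
\end{equation}

\emph{Step 3.} The function $F$ is the value of the real polynomial
\[
P_k(X,\tilde X)=\eta^2\sum_{\sigma,\sigma'}e^{\Phi(t(\sigma),t(\sigma'))}\prod_{i=1}^k\Bigl(\frac{1+\sigma_i}2X_i+\frac{1-\sigma_i}2\tilde X_i\Bigr)
\]
at $X_i=1/\tilde X_i=\exp(2^{1-i}x/k)$. The exponent $\Phi(t(\sigma),t(\sigma'))$ is a sum of $O(k^4)$ terms $\alpha\chi$, where $\alpha\in\C$ and $\chi$ is a product of at most four signs. Since $e^{\alpha\chi}=\cosh\alpha+\chi\sinh\alpha$, the sequence $(P_k)$ is in $\VNP$.

Suppose that $\VP=\VNP$. Separating real and imaginary parts, we obtain a real circuit of size $k^{O(1)}$ for $P_k$. We apply the depth reduction, followed by the polarization identity
\[
Q_1\cdots Q_j=\frac1{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\Bigl(\sum_i\sigma_iQ_i\Bigr)^j.
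\]
It follows that $F$ is a linear combination of $2^{O(\sqrt k\log k)}$ powers $\phi^j$ with $j=O(\sqrt k)$. Each $\phi$ lies in the span of the monomials of degree $O(\sqrt k)$, which are $2^{O(\sqrt k\log k)}$ exponentials $e^{\alpha x}$ with $\alpha\in[-1,1]$. Now
\[
\tfrac12e^{-2b}\bigl(1+\tanh(\alpha x/2+b)\bigr)\longrightarrow e^{\alpha x}\qquad\text{in }C^1[0,1]\text{ as }b\to-\infty.
\]
We use this in the first hidden layer, and then~\eqref{eq:fd} in the second. Thus $F$ lies in the $C^1$-closure of $\mc F(m,2)$ whenever $m\ge2^{C\sqrt k\log k}$. Given $m$, we take $k$ of order $(\log m/\log\log m)^2$ and apply~\eqref{eq:super}.
\end{proof}

\section{Deep Nitsche Method}\label{sec:dnm}
We now remove the hypothesis~\eqref{eq:inverse} from the error estimate. All networks in this section have $N$ neurons, depth $L$ and common bounds $B$ and $S$. We call $u_{\mc H}\in\mc H$ a $\tau$-minimizer if $I[u_{\mc H}]\le\inf_{\mc H}I+\tau$. The number $\tau$ accounts for the errors of optimization and quadrature.

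\begin{theorem}\label{thm:quasi}
In each of the following cases, $I$ is bounded below on $\mc H$, and for every solution $u$, every $\tau$-minimizer satisfies
\begin{equation}\label{eq:quasi}
\tn{u-u_{\mc H}}\le C\Bigl(\inf_{v\in\mc H}\tn{u-v}+\sqrt\tau\Bigr).
\end{equation}
\begin{enumerate}
\item $\mc H$ is any set of networks, and $\beta\ge dB\,2^{CN^2}$.
\item $\Theta$ is any finite set of hidden weights and biases, and the biases of its members are perturbed independently by uniform noise on $[-\eps,\eps]$. The set $\mc H$ consists of the networks with these hidden parameters whose output weights lie in a fixed space of dimension $n$, and
\[
\beta\ge Cd^4n^6L^{5/2}B\log^2\frac{2dNBS\abs\Theta}{\eps\delta}.
\]
In this case the conclusion holds with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

For an architecture with $D$ hidden parameters in $[-1,1]$, we may take for $\Theta$ the full grid of spacing $\eps$. Then $\log\abs\Theta\le D\log(3/\eps)$. Hence the penalty parameter in~(2) remains polynomial when the grid is exponentially fine. No bound is imposed on the output weights.

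\begin{proof}
The difference of two networks is a network with $2N$ neurons and the same $L$, $B$ and $S$. In case~(1), Theorem~\ref{thm:worst} gives~\eqref{eq:inverse} for all differences. In case~(2), we apply Corollary~\ref{coro:main}(1) to each member and to each pair of distinct members of $\Theta$, with failure probability $\delta/\abs\Theta^2$. Lemma~\ref{lema:cea} then gives~\eqref{eq:quasi}. Its proof also shows that $I[v]\ge I[v^\ast]-C\tn{u-v^\ast}^2$ for $v,v^\ast\in\mc H$.
\end{proof}

A training algorithm visits only finitely many networks, and a much smaller penalty parameter suffices for them. We call $v_1,\dots,v_T$ a \emph{noisy trajectory} if the biases of each $v_t$ are $\eps$-random, conditionally on the earlier iterates and on the weights of $v_t$. Any optimizer yields one if fresh noise is added to the biases at the end of each step.

\begin{theorem}\label{thm:noisy}
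Let $v_1,\dots,v_T$ be a noisy trajectory. Let $v^\ast$ be a network with fixed weights and $\eps$-random biases, independent of the trajectory. If
\[
\beta\ge Cd^4L^{5/2}B\log^2\frac{2dNBST}{\eps\delta},
\]
then with probability at least $1-\delta$,
\[
\tn{u-v_t}\le C\bigl(\tn{u-v^\ast}+(I[v_t]-I[v^\ast])_+^{1/2}\bigr)\qquad\text{for all }t\le T.
\]
\end{theorem}

For a large depth and such a $\beta$, the functional $I$ may be unbounded below on the trial set, by Theorem~\ref{thm:lower}. Theorem~\ref{thm:noisy} says that noisy training does not find the unstable networks for a number of steps that is exponential in $\sqrt\beta$. During this time, a low energy implies a small error.

\begin{proof}
For each $t$, we condition on the earlier iterates and on the weights of $v_t$. We apply Corollary~\ref{coro:main}(1) to $v_t-v^\ast$, with $n=1$ and failure probability $\delta/T$, and then use Lemma~\ref{lema:cea}.
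\end{proof}

\section{Conclusion}
We have established the inverse trace inequality and the Bernstein inequality for $\tanh$ networks of any depth. The results may be summarized as follows:
\begin{enumerate}
\item Outside an exponentially small set of biases, the constants are polynomial in the size of the network, the dimension and the Lipschitz bound $B$. This gives the error estimate of the Deep Nitsche Method with a polynomial penalty parameter.
\item For arbitrary biases, the constants are finite, but at least exponential in the depth even when $B=1$. At fixed depth, a polynomial bound cannot be proved without proving $\VP\ne\VNP$.
\end{enumerate}

Several questions remain. We do not expect the powers of $n$, $d$ and $L$ in~\eqref{eq:gamma} to be optimal. For a fixed width, the worst-case constant lies between $2^{cN}$ and $2^{CN^2}$, and we have not closed this gap. Finally, our estimates do not show that an optimizer reaches a low energy, and they do not bound the quadrature error.

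\end{document}
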